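# Block-symmetric companion forms of even grade

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bueno, Martin, Pérez, Song and Viviano organized the block-symmetric Fiedler-like pencils into four explicit families. In even degree, a pencil in these families can linearize a regular matrix polynomial only if the leading or the trailing coefficient is nonsingular. We show that block-symmetry does not force this restriction. Over any field, for every $n\ge2$ and every even $k\ge4$, we construct a block-symmetric pencil, affine in the coefficients, that is a strong linearization of every $n\times n$ matrix polynomial of grade $k$, regular or singular. If $k\ge6$ and the characteristic is not 2, it can be chosen to be a companion form in the entrywise sense. These pencils do not preserve ordinary symmetry, which is known to be impossible. They differ from block Kronecker pencils by a strict equivalence that is independent of the polynomial. Within this class, we prove that $n\ge2$ and $k\ge4$ are necessary in even grade. We also prove that, for $n\ge2$, shifts $p\le q$ of the minimal indices occur in this class if $q+1\le(p+1)^2$, and only if $q+1\le n(p+1)^2$. Outside the class, and for $n\ge2$, we give a nonlinear formula for every even grade, and we show that every $kn\times kn$ pencil is strictly equivalent to a block-symmetric block-tridiagonal pencil.

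## 1. Introduction

The eigenstructure of a matrix polynomial

$$P(\lambda)=\sum_{i=0}^k\lambda^iA_i,\qquad A_i\in\mathbb F^{n\times n},\tag{1.1}$$

over a field $\mathbb F$ is usually computed from a strong linearization of size $kn\times kn$. The most convenient linearizations come from one formula that is valid for every $P(\lambda)$, as the Frobenius companion forms do.

The search for structure-preserving linearizations has produced many *block-symmetric* pencils, that is, pencils whose $n\times n$ blocks in positions $(i,j)$ and $(j,i)$ coincide. The pencils in $\mathbb{DL}(P)$ have this property [13, 15], but each of them excludes some eigenvalues, and none linearizes a singular polynomial [5]. Other examples are found among the Fiedler-like pencils [1, 2] and the variants of block Kronecker pencils [11, 12]. Some of these are always strong linearizations when $k$ is odd. When $k$ is even, they come with nonsingularity conditions.

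The closest earlier work is that of Bueno, Martin, Pérez, Song and Viviano [4]. They proved that every block-symmetric generalized Fiedler pencil with repetition belongs, after block-permutations, to one of four families. Each family is generated from a sparse "skeleton" and has arbitrary $n\times n$ matrices as free parameters. In the two families of even degree, no choice of parameters removes the nonsingularity conditions. One skeleton has a block-row with left factor $A_0$, and the other has a block-row with left factor $A_k$. Thus, all the pencils in both families are singular for the regular polynomial $\operatorname{diag}(\lambda^k,1)$.

This limitation may seem unavoidable. De Terán, Dopico and Mackey proved that no companion form of even grade preserves symmetry [6, Section 7]; see also [7]. Setting $n=1$ in their result rules out block-symmetric companion forms of even grade whose blocks are $0$, $\pm I_n$ or $\pm A_i$ and which are valid for every $n$.

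That argument does not cover noncommuting constant blocks, and we show that they change the answer. Let $X$ and $Z$ be $n\times n$ matrices such that $X$ and $ZX-XZ$ are nonsingular. Such matrices exist exactly when $n\ge2$. Then the block-symmetric pencil

$$\begin{bmatrix}
(\lambda A_4+A_3)X^{-1}&A_2&-I&-Z\\
A_2&\lambda(A_1-A_2X)+A_0&\lambda X&\lambda ZX\\
-I&\lambda X&X(\lambda I-X)&XZ(\lambda I-X)\\
-Z&\lambda ZX&XZ(\lambda I-X)&XZ^2(\lambda I-X)
\end{bmatrix}\tag{1.2}$$

is a strong linearization of every $P(\lambda)$ of grade 4. To our knowledge, no block-symmetric formula valid for all polynomials of an even grade has been given before.

We study how far this example extends. The natural class consists of the block-symmetric formulas that one fixed strict equivalence turns into block Kronecker pencils. It contains (1.2) and the first skeleton of [4]. We prove that it has a member of even grade $k$ if and only if $n\ge2$ and $k\ge4$. A member shifts the right and left minimal indices by numbers $p$ and $q$ with $p+q=k-1$. The first skeleton has $p=q$, whereas the least possible shift turns out to have order $\sqrt k$ for each fixed $n\ge2$.

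We stress that these results concern block-symmetry. By [6], our pencils of even grade cannot be symmetric for every symmetric $P(\lambda)$.

Sections 2 and 3 fix the notation and define the class of formulas. Section 4 contains the construction, and Section 5 the lower bounds. In Section 6, we drop the fixed equivalence and show that, for $n\ge2$, block-symmetry then imposes no restriction on the grade or on the Kronecker canonical form. Section 7 lists what remains open. One combinatorial proof is left to the Appendix.

## 2. Notation and background

The field $\mathbb F$ is arbitrary unless we say otherwise. We write $\mathcal P_k$ for the vector space of polynomials (1.1) of *grade* $k$, so any coefficient may be zero. Blocks have size $n\times n$, and $I=I_n$. The block-transpose of $M=[M_{ij}]$ is $M^{\mathcal B}=[M_{ji}]$, and $M$ is block-symmetric if $M^{\mathcal B}=M$. We often omit the variable $\lambda$.

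Pencils $\mathcal L$ and $U\mathcal LV$, with $U$ and $V$ constant and nonsingular, are *strictly equivalent*. A *strong linearization* of $P$ is a pencil with the same finite and infinite elementary divisors as $P$, and the same numbers of right and of left minimal indices [6]. The smallest right minimal index is the least degree of a nonzero polynomial right null vector, and similarly on the left.

We only need minimal bases whose rows have equal degrees. Accordingly, we call a matrix polynomial a *minimal basis* if its leading coefficient and its values at all points of $\overline{\mathbb F}$ have full row rank. Two minimal bases $G$ and $N$ are *dual* if $GN^T=0$ and their numbers of rows add up to their common number of columns. The basic dual pair is

$$K_s=L_s\otimes I,\qquad \Lambda_s=\begin{bmatrix}\lambda^sI&\cdots&\lambda I&I\end{bmatrix},$$

where

$$L_s=\begin{bmatrix}-1&\lambda&&\\&\ddots&\ddots&\\&&-1&\lambda\end{bmatrix}\in\mathbb F[\lambda]^{s\times(s+1)}.$$

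## 3. Block Kronecker pencils and block-symmetric formulas

We use the following result of Dopico, Lawrence, Pérez and Van Dooren.

**Theorem 3.1** [10, Section 3]. *For $i=1,2$, let $G_i$ and $N_i$ be dual minimal bases with $G_i$ of degree 1. An empty $G_i$ is allowed, with $N_i$ an identity matrix. For any pencil $M$ of the appropriate size,*

$$\begin{bmatrix}M&G_2^T\\G_1&0\end{bmatrix}$$

*is a strong linearization of $N_2MN_1^T$, taken with grade $1+\deg N_1+\deg N_2$. Its right and left minimal indices are those of $N_2MN_1^T$ increased by $\deg N_1$ and $\deg N_2$, respectively.*

Let $p+q+1=k$. An *extended block Kronecker pencil* with parameters $(p,q)$ has the form

$$\begin{bmatrix}M&K_q^TB_2\\B_1K_p&0\end{bmatrix},\tag{3.1}$$

where $B_1$ and $B_2$ are constant square matrices [3]. It is a *block Kronecker pencil* if both are identities. We say that (3.1) *represents* $P\in\mathcal P_k$ if $B_1$ and $B_2$ are nonsingular and $\Lambda_qM\Lambda_p^T=P$. By Theorem 3.1, it is then a strong linearization of $P$ that shifts the right minimal indices by $p$ and the left ones by $q$.

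**Definition 3.2.** Fix $\mathbb F$, $n$ and $k$. A *block-symmetric formula* assigns to every $P\in\mathcal P_k$ a block-symmetric strong linearization $\mathcal L_P$ of size $kn\times kn$.

- (i) It is *affine* if $\mathcal L_P$ is an affine function of $P$.
- (ii) It is a *companion form* if each entry of the two coefficients of $\mathcal L_P$ is a constant or a constant multiple of one entry of one $A_i$. This is the entrywise notion of [6, Definition 5.1].
- (iii) It has *type $(p,q)$* if there are nonsingular matrices $U$ and $V$, independent of $P$, such that $U\mathcal L_PV$ is always a block Kronecker pencil with parameters $(p,q)$ that represents $P$.
- (iv) It has *extended type $(p,q)$* if (iii) holds with extended block Kronecker pencils.

In (iii) and (iv), the matrices in (3.1) may depend on $P$ in any way. Passing to the formula $P\mapsto(\mathcal L_{P^T})^T$ exchanges $p$ and $q$.

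For odd $k=2s+1$, put

$$M(\lambda;P)=\operatorname{diag}(\lambda A_k+A_{k-1},\dots,\lambda A_1+A_0).$$

The first skeleton of [4] is

$$\mathcal O_1^P=\begin{bmatrix}M(\lambda;P)&K_s^T\\K_s&0\end{bmatrix}.$$

It is a block-symmetric companion form of type $(s,s)$.

## 4. A new family of block-symmetric pencils

In $\mathcal O_1^P$, two consecutive diagonal blocks of $M(\lambda;P)$ are joined by one block-row and one block-column, which add 1 to each shift. We replace this connection by one that adds 1 to $p$ and any positive integer $d$ to $q$.

### 4.1. Links

We call $(X,Z)$ an *admissible pair* if $X$ and $ZX-XZ$ are nonsingular. In that case $(X^{-1},Z)$ is also admissible, because $ZX^{-1}-X^{-1}Z=-X^{-1}(ZX-XZ)X^{-1}$.

**Lemma 4.1.** *For every $n\ge2$, there is an admissible pair in which $X$ is a permutation matrix.*

*Proof.* For $n=2$ and $n=3$, take, respectively,

$$X=\begin{bmatrix}0&1\\1&0\end{bmatrix},\ Z=\begin{bmatrix}1&0\\0&0\end{bmatrix}
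\qquad\text{and}\qquad
X=\begin{bmatrix}0&0&1\\1&0&0\\0&1&0\end{bmatrix},\ Z=\begin{bmatrix}1&1&0\\1&0&0\\0&0&0\end{bmatrix}.$$

The commutators have determinants $1$ and $-1$. Direct sums cover every $n\ge2$. ∎

**Definition 4.2.** A *link of length $d$* consists of a $d\times2$ block pencil $F$, a block-symmetric $d\times d$ block pencil $H$, and a matrix $Y$ called its *twist*. They are defined as follows.

If $d=1$, then $F=[-I\ \ \lambda I]$, $H=0$ and $Y=I$.

If $d\ge2$, choose an admissible pair $(X,Z)$ and put $Y=X$. The first block-row of $F$ is $[-I\ \ \lambda X]$, the last one is $[-Z\ \ \lambda ZX]$, and the others are zero. For $1\le i,j\le d-1$, using the Kronecker delta, set

$$h_{ij}=(\lambda\,\delta_{i+j,d}-\delta_{i+j,d+1})I-\delta_{i1}\delta_{j1}X,$$

and

$$H_{ij}=Xh_{ij},\qquad H_{id}=H_{di}=XZh_{i1},\qquad H_{dd}=XZ^2h_{11}.$$

**Example 4.3.** For $d=2$ we have $h_{11}=\lambda I-X$, and $[F\ \ H]$ consists of the last two block-rows of (1.2).

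**Lemma 4.4.** *Consider a link of length $d$, and let $f_1,f_2$ be the block-columns of $F$. There are a nonsingular constant matrix $B$ and a $(d-1)\times d$ block pencil $R$ such that*

$$\begin{bmatrix}f_1^{\mathcal B}\\R\\f_2^{\mathcal B}\end{bmatrix}=K_d^TB,$$

*and such that a constant nonsingular row transformation takes $[F\ \ H]$ to*

$$\begin{bmatrix}0&0&R\\-I&\lambda Y&0\end{bmatrix}.$$

*Proof.* For $d=1$, take $B=I$ and $R$ empty. For $d\ge2$, let $B$ have block-rows $b_1,\dots,b_d$, where

$$b_1=[I\ \ 0\ \cdots\ 0\ \ Z],\qquad b_d=[X\ \ 0\ \cdots\ 0\ \ ZX],$$

and $b_j$ is the $j$th block-row of $I_{dn}$ for $1<j<d$. Then $\det B=\det(ZX-XZ)\ne0$. Moreover, $f_1^{\mathcal B}=-b_1$ and $f_2^{\mathcal B}=\lambda b_d$.

For $1\le i\le d-1$, put $\rho_i=[h_{i1}\ \cdots\ h_{i,d-1}\ \ Zh_{i1}]$. The definition of $h_{ij}$ gives

$$\rho_i=\sum_{j=1}^{d-1}(\lambda\,\delta_{i+j,d}-\delta_{i+j,d+1})b_j-\delta_{i1}b_d=\lambda b_{d-i}-b_{d-i+1}.$$

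The first claim follows by taking $R$ with block-rows $\rho_{d-1},\dots,\rho_1$.

For $1<i<d$, the $i$th block-row of $[F\ \ H]$ is $X[0\ \ 0\ \ \rho_i]$. The first and last block-rows together form

$$\begin{bmatrix}I&X\\Z&XZ\end{bmatrix}\begin{bmatrix}-I&\lambda X&0\\0&0&\rho_1\end{bmatrix}.$$

The left factor is nonsingular, since its Schur complement is $XZ-ZX$. This proves the second claim. ∎

**Remark 4.5.** The linearization theorems for the four families in [4] assume that a block matrix and its block-transpose are both nonsingular. A link uses a matrix for which only one of them is. For $d=2$, the matrix $B$ is nonsingular, but

$$B^{\mathcal B}=\begin{bmatrix}I\\Z\end{bmatrix}\begin{bmatrix}I&X\end{bmatrix}$$

has rank $n$.

### 4.2. The block-structure

Let $M$ be a block-symmetric $(p+1)\times(p+1)$ block pencil. We number its block-rows and block-columns in decreasing order, $p,p-1,\dots,0$. For $a=1,\dots,p$, choose a link $(F_a,H_a,Y_a)$ of length $d_a$. Let $\widetilde F_a$ be the $d_a\times(p+1)$ block pencil that has $F_a$ in block-columns $a$ and $a-1$, and zeros elsewhere. We define

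$$\mathcal F(M)=\begin{bmatrix}
M&\widetilde F_p^{\mathcal B}&\cdots&\widetilde F_1^{\mathcal B}\\
\widetilde F_p&H_p&&\\
\vdots&&\ddots&\\
\widetilde F_1&&&H_1
\end{bmatrix}.\tag{4.1}$$

This pencil is block-symmetric. If all the links have length 1 and $M=M(\lambda;P)$, it equals $\mathcal O_1^P$. Put

$$r_0=0,\qquad r_a=r_{a-1}+d_a,\qquad W_0=I,\qquad W_a=Y_aW_{a-1},\qquad q=r_p.$$

**Theorem 4.6.** *There are nonsingular matrices $U$ and $V$, depending only on the links, such that $U\mathcal F(M)V$ is a block Kronecker pencil with parameters $(p,q)$ that represents*

$$\sum_{a,b=0}^p\lambda^{r_a+b}M_{ab}W_b.\tag{4.2}$$

*Proof.* For each link $a$, let $B_a$ and $R_a$ be given by Lemma 4.4. Apply the row transformation of that lemma to the block-rows of the link, and multiply its block-columns on the right by $B_a^{-1}$.

Next, multiply the block-column that passes through column $b$ of $M$ by $W_b$ on the right, for each $b$. The nonzero part $[-I\ \ \lambda Y_a]$ of the last block-row of link $a$ becomes $W_a[-I\ \ \lambda I]$. Multiply that block-row by $W_a^{-1}$ on the left. These $p$ block-rows now form $[K_p\ \ 0]$, and we move them to the bottom.

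Finally, place the remaining $d_a-1$ block-rows of link $a$ between block-rows $a$ and $a-1$ of $M$. The last $q$ block-columns then contain $K_{d_p}^T,\dots,K_{d_1}^T$, with consecutive ones sharing one block-row. Together they form $K_q^T$.

The upper-left part of the resulting pencil is $[M_{ab}W_b]$ with zero block-rows inserted. Its block-row that comes from row $a$ of $M$ is paired with the block $\lambda^{r_a}I$ of $\Lambda_q$. This gives (4.2). ∎

It remains to make (4.2) equal to a prescribed polynomial. The next lemma adapts the uniqueness argument for block-symmetric pencils in $\mathbb{DL}(P)$ from [13], which corresponds to $W_b=I$.

**Lemma 4.7.** *For nonsingular $W_0,\dots,W_p$, the linear map*

$$M\longmapsto\Big(\sum_{b=0}^p\lambda^bM_{ab}W_b\Big)_{a=0}^p$$

*is a bijection from the block-symmetric $(p+1)\times(p+1)$ block pencils onto $(\mathcal P_{p+1})^{p+1}$.*

*Proof.* Both spaces have dimension $(p+1)(p+2)n^2$, so it suffices to prove injectivity. If $M=\lambda S+T$ is in the kernel, then for every $a$,

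$$T_{a0}=0,\qquad S_{ap}=0,\qquad S_{ab}W_b+T_{a,b+1}W_{b+1}=0\quad(0\le b<p).$$

Suppose that block-column $b$ of $T$ vanishes, as it does for $b=0$. By block-symmetry, block-row $b$ of $T$ vanishes. The equations show that block-row $b$ of $S$ vanishes, and hence so does block-column $b$ of $S$. If $b<p$, it follows that block-column $b+1$ of $T$ vanishes. By induction, $M=0$. ∎

**Theorem 4.8.** *Let $n\ge2$, $0\le p\le q$ and $q+1\le(p+1)^2$. Then there is an affine block-symmetric formula of grade $k=p+q+1$ and type $(p,q)$.*

*Proof.* Since $p\le q\le p(p+2)$, we can choose $p$ links with lengths between 1 and $p+2$ and total length $q$. The integer intervals $[r_a,\,r_a+p+1]$, for $0\le a\le p$, then cover $\{0,\dots,k\}$. Assign each exponent to one interval that contains it. This writes

$$P=\sum_{a=0}^p\lambda^{r_a}Q_a,$$

where $Q_a\in\mathcal P_{p+1}$ depends linearly on $P$. Let $M$ be the preimage of $(Q_0,\dots,Q_p)$ in Lemma 4.7. Then (4.2) equals $P$, and Theorem 4.6 applies to $\mathcal L_P=\mathcal F(M)$. ∎

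### 4.3. Explicit formulas of even grade

**Theorem 4.9.** *Let $n\ge2$ and let $k$ be even.*

- *(a) If $k\ge4$, there is an affine block-symmetric formula of type $(k/2-1,\,k/2)$.*
- *(b) If $k\ge6$ and $\operatorname{char}\mathbb F\ne2$, there is a block-symmetric companion form of the same type.*
- *(c) If $k\ge22$ and $\operatorname{char}\mathbb F\ne2$, there is a block-symmetric companion form of type $(k/2-2,\,k/2+1)$ in which each block of each coefficient is a constant matrix, $\pm A_i$ or $\pm\frac12A_i$.*

*Proof.* Take $(X,Z)$ from Lemma 4.1. We list the blocks $M_{ab}$ with $a\ge b$; those not listed are zero.

For (a) and (b), write $k=2p+2$. Let $d_p=2$ and let all the other lengths be 1. Then $r_p=p+1$ and $W_p=X$, while $r_a=a$ and $W_a=I$ for $a<p$. Start with

$$M_{pp}=(\lambda A_k+A_{k-1})X^{-1},\qquad M_{p,p-1}=A_{k-2},\qquad M_{aa}=\lambda A_{2a+1}+A_{2a}\quad(a<p).$$

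The sum (4.2) is $P+\lambda^{k-3}A_{k-2}X$. For (a), remove the extra term by subtracting $\lambda A_{k-2}X$ from $M_{p-1,p-1}$. When $k=4$, this gives (1.2).

For (b), set instead

$$M_{p,p-2}=-A_{k-2}X,\qquad M_{p-1,p-2}=\tfrac12\lambda A_{k-2}X^2.$$

The first block and its symmetric copy contribute $-\lambda^{k-3}A_{k-2}X-\lambda^{k-4}A_{k-2}X^2$ to (4.2). The second block and its copy contribute $\lambda^{k-4}A_{k-2}X^2$. Thus (4.2) equals $P$. Since $X$ is a permutation matrix, the formula is a companion form.

For (c), write $k=2p+4$, so that $p\ge9$. Let link 5 have length 2 and pair $(X,Z)$, let link 6 have length 3 and pair $(X^{-1},Z)$, and let the other links have length 1. Then $W_a=I$ for $a\ne5$. Also, $r_a=a$ for $a\le4$, and $r_a=a+3$ for $a\ge6$. The diagonal blocks

$$M_{aa}=\lambda A_{2a+1}+A_{2a}\quad(a\le4),\qquad M_{aa}=\lambda A_{2a+4}+A_{2a+3}\quad(a\ge6)$$

produce all the terms of $P$ except those of degrees 10 to 14. Put

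$$M_{6,0}=-A_{12},\quad M_{6,1}=A_{10},\quad M_{6,2}=A_{11},\quad M_{6,3}=A_{12},\quad M_{9,4}=\lambda A_{14}+A_{13},$$

$$M_{4,2}=\tfrac12A_{12},\quad M_{4,3}=-\tfrac12(\lambda A_{11}+A_{10}),\quad M_{7,6}=-\tfrac12(\lambda A_{14}+A_{13}).$$

Counted with its symmetric copy, a block $M_{ab}$ in the first line has weight $\lambda^{a+b}(1+\lambda^3)$ in (4.2). The blocks in the second line have weights $2\lambda^6$, $2\lambda^7$ and $2\lambda^{16}$. The total contribution is $\sum_{i=10}^{14}\lambda^iA_i$, as required. ∎

**Remark 4.10.** Let $\mathbb F=\mathbb R$ or $\mathbb C$. In (a) and (b), the matrices $U$ and $V$ are, up to permutations, direct sums of matrices from a fixed finite list. Hence $U^{\pm1}$ and $V^{\pm1}$ have spectral norms bounded independently of $n$ and $k$. A perturbation of $\mathcal L_P$ therefore corresponds to a perturbation of comparable size of a block Kronecker pencil, which is the setting of the backward error analysis in [10].

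## 5. Lower bounds for block-symmetric formulas

None of the results in this section assumes that the formula is affine or continuous.

### 5.1. The size and the grade

We first show that noncommuting blocks are necessary. Here $\mathcal L_0$ is the pencil assigned to the zero polynomial. For an affine formula, it is the part that does not depend on $P$.

**Proposition 5.1.** *Suppose that a block-symmetric formula has extended type $(p,q)$, and that all the blocks of the two coefficients of $\mathcal L_0$ commute with each other. Then $p=q$, so $k$ is odd.*

*Proof.* By Theorem 3.1, the least degrees of nonzero polynomial right and left null vectors of $\mathcal L_0$ are $p$ and $q$. They do not change when the field is extended, so we may assume that $\mathbb F$ is algebraically closed.

One similarity, applied to all the blocks, splits them into commuting families of upper triangular matrices, each matrix having equal diagonal entries. Group the rows and columns by their position inside the blocks. Then $\mathcal L_0$ becomes a direct sum of pencils $T_j$. Each $T_j$ is block upper triangular with blocks of size $k\times k$, and all its diagonal blocks equal one symmetric pencil $S_j$.

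A right null vector of $S_j$, followed by zeros, is a right null vector of $T_j$. Conversely, the last nonzero block of a right null vector of $T_j$ is a right null vector of $S_j$. So the least degree of such a vector, taken as infinite if there is none, is the same for $T_j$ and $S_j$. The analogous statement holds on the left. Since every $S_j$ is symmetric, taking the minimum over $j$ gives $p=q$. ∎

For quadratic polynomials, noncommuting blocks do not help, even if only regular polynomials have to be linearized.

**Theorem 5.2.** *Let $k=2$ and $n\ge1$. Fix nonsingular matrices $U,V$ and parameters $(p,q)$ with $p+q=1$. There is a regular $P\in\mathcal P_2$ for which no block-symmetric pencil $\mathcal L$ makes $U\mathcal LV$ an extended block Kronecker pencil, with these parameters, that represents $P$.*

*Proof.* By transposition, assume that $(p,q)=(0,1)$. Suppose that every regular $P$ has a block-symmetric $\mathcal L$ with

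$$U\mathcal LV=[M\ \ K_1^TB],\qquad \Lambda_1M=P,\qquad\det B\ne0.$$

Put $[N_1\ \ N_2]=\Lambda_1U$ and $[\Omega_1\ \ \Omega_2]=[I\ \ 0]V^{-1}$. Then

$$[N_1\ \ N_2]\,\mathcal L=P\,[\Omega_1\ \ \Omega_2].\tag{5.1}$$

Nonsingular matrices span $\mathbb F^{n\times n}$, so regular polynomials span $\mathcal P_2$. Hence (5.1) has a block-symmetric solution for every $P\in\mathcal P_2$.

We claim that this solution is unique. Let $\mathcal V_j$ be the space of vectors in $\mathbb F[\lambda]^n$ of degree at most $j$. Consider the linear map

$$\Phi:\mathcal V_1^3\to\mathcal V_2^2,\qquad\Phi(x,y,z)=(N_1x+N_2y,\ N_1y+N_2z),$$

between spaces of dimension $6n$. For a block-symmetric $\mathcal L$, equation (5.1) says that

$$\Phi(\mathcal L_{11}v,\mathcal L_{12}v,\mathcal L_{22}v)=(P\Omega_1v,\ P\Omega_2v)\quad\text{for all }v\in\mathbb F^n.$$

So the claim follows if $\Phi$ is injective, or equivalently surjective.

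Choose $u,v\in\mathbb F^n$ such that $(\alpha,\beta)=(u^T\Omega_1v,\ u^T\Omega_2v)\ne(0,0)$. Taking $P=fu^T$ shows that the image of $\Phi$ contains $(\alpha f,\beta f)$ for every $f\in\mathcal V_2$. These pairs form the kernel of $\Psi(f,g)=\beta f-\alpha g$. Moreover,

$$\Psi\Phi(x,y,z)=\Lambda_1U\begin{bmatrix}\beta x-\alpha y\\ \beta y-\alpha z\end{bmatrix}.$$

The vector on the right ranges over all of $\mathcal V_1^2$, so $\Psi\Phi$ maps onto $\mathcal V_2$. Therefore $\Phi$ is surjective, and the claim holds.

By uniqueness, $\mathcal L$ depends linearly on $P$. So does the matrix $B=B(P)$, defined as the negative of the $(1,2)$ block of $U\mathcal L(0)V$. Fix $w\ne0$ in $\mathbb F^n$. The subspace

$$\mathcal S=\{P\in\mathcal P_2:B(P)w=0\}$$

has codimension at most $n$, and by assumption it contains no regular polynomial. In particular, $A_0$ and $A_2$ are singular for every $P\in\mathcal S$.

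By a theorem of Dieudonné [9], a linear space of singular $n\times n$ matrices over any field has codimension at least $n$. Applying this separately to the coefficients $A_0$ and $A_2$ shows that $\mathcal S$ has codimension at least $2n$, a contradiction. ∎

**Corollary 5.3.** *A block-symmetric formula of grade $k$ and of some extended type exists if and only if $k$ is odd, or $n\ge2$ and $k\ge4$. In these cases there is an affine one of some type $(p,q)$.*

*Proof.* Existence follows from $\mathcal O_1^P$ and Theorem 4.9(a). For even $k$, Proposition 5.1 excludes $n=1$, and Theorem 5.2 excludes $k=2$. ∎

### 5.2. The shifts of the minimal indices

The bound in Theorem 4.8 cannot be improved by more than a factor $n$. The dimension count below is Cartan's inequality for the prolongation of a tableau [14], whose short proof we include.

**Theorem 5.4.** *If a block-symmetric formula has type $(p,q)$, then $q+1\le n(p+1)^2$.*

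*Proof.* The pencils $D_P=\mathcal L_P-\mathcal L_0$ are block-symmetric and satisfy

$$UD_PV=\begin{bmatrix}\Delta_P&0\\0&0\end{bmatrix},\qquad\Lambda_q\Delta_P\Lambda_p^T=P.$$

A fixed linear map sends $D_P$ to $P$, so these pencils span a space of dimension at least $(k+1)n^2$. All the rows of their coefficients lie in the space $\mathcal C$ spanned by the first $m=(p+1)n$ rows of $V^{-1}$.

Write $c^{(j)}$ for the $j$th block of a row vector $c$, and put

$$\mathcal C_j=\{c\in\mathcal C:c^{(1)}=\dots=c^{(j)}=0\},\qquad \mathcal C_0=\mathcal C.$$

If $\mathcal C_j\ne0$, some remaining block is not identically zero on $\mathcal C_j$. We may therefore renumber the block positions so that these spaces decrease strictly until they vanish.

Consider a block-symmetric matrix with rows in $\mathcal C$. Fix $\alpha\in\{1,\dots,n\}$, and let $c_i$ be the $\alpha$th row of its $i$th block-row. Block-symmetry gives $c_i^{(j)}=c_j^{(i)}$. Hence $c_1=\dots=c_j=0$ implies $c_{j+1}\in\mathcal C_j$. The possible tuples $(c_1,\dots,c_k)$ thus form a space of dimension at most

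$$\sum_{j=0}^{k-1}\dim\mathcal C_j\le\frac{m(m+1)}2.$$

There are $n$ values of $\alpha$, and a pencil has two coefficients. It follows that $(k+1)n^2\le nm(m+1)$. This reads $p+q+2\le n(p+1)^2+p+1$. ∎

**Corollary 5.5.** *Let $n\ge2$ and $k\ge3$. The least $p$ for which there is a block-symmetric formula of type $(p,\,k-1-p)$ satisfies*

$$\sqrt{k/n}-2<p<\sqrt k.$$

*Proof.* Theorem 5.4 gives $k\le n(p+1)^2+p<n(p+2)^2$.

For the upper bound, let $p'$ be the least nonnegative integer with $(p'+1)(p'+2)\ge k+1$. Then $p'\ge1$ and $p'(p'+1)\le k$. Together with $k\ge3$, this gives $p'<\sqrt k$ and $2p'+1\le k$. So Theorem 4.8 applies to $(p',\,k-1-p')$. ∎

## 6. Block-symmetric block-tridiagonal pencils

The bounds in Section 5 require $U$ and $V$ to be independent of $P$. Without this requirement, the quadratic case can also be covered. We use the block pattern of the third skeleton of [4], but exclude a matrix $C$ instead of a scalar eigenvalue. A commutator with $C$ then removes the resulting nonsingularity condition.

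**Theorem 6.1.** *Let $k\ge2$ be even. A block-symmetric formula of grade $k$ exists if and only if $n\ge2$. In that case it can be chosen block-tridiagonal, with entries that are polynomials in the entries of the $A_i$. Their degree is at most 2 if $n\ge3$, and at most 4 if $n=2$.*

*Proof.* For $n=1$ we repeat the argument of [6]. A symmetric strong linearization of $P=0$ has no elementary divisors, and has one right and one left minimal index, which are equal. Its size is therefore odd.

Let $n\ge2$ and $k=2s+2$. For a constant matrix $C$, put $c=\lambda I-C$. Division on the left gives $P=cR+S$, where $R\in\mathcal P_{k-1}$ and the constant matrix $S$ are linear in $P$. We first find matrices $D$ and $E$ with

$$\det E=\pm1,\qquad E+S=DC-CD.\tag{6.1}$$

For $n\ge3$, let $C$ be the upper triangular nilpotent Jordan block. The matrices $DC-CD$ are exactly the matrices $Y$ with $\operatorname{tr}(C^jY)=0$ for $0\le j<n$. Indeed, the first space is contained in the second, and both have dimension $n^2-n$. With $e_1,\dots,e_n$ the standard basis, put

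$$\Pi=\begin{bmatrix}0&1\\1&0\end{bmatrix}\oplus I_{n-2},\qquad\gamma_j=-\operatorname{tr}\big(C^j(S+\Pi)\big),\qquad E=\Pi+\gamma_0e_1e_1^T+\sum_{j=1}^{n-1}\gamma_je_ne_{n-j}^T.$$

Then $\det E=-1$, and $\operatorname{tr}(C^j(E+S))=0$ for $0\le j<n$.

For $n=2$, let $C=\operatorname{diag}(1,0)$. The matrices $DC-CD$ are those with zero diagonal, and we take

$$E=\begin{bmatrix}-S_{11}&1\\S_{11}S_{22}-1&-S_{22}\end{bmatrix}.$$

In both cases, (6.1) holds with $D$ a fixed linear function of $E+S$.

Now put $b=cD-S$ and $Q=E(R+D)+Db\in\mathcal P_{k-1}$. Let $e$ be the last block-column of $I_{(s+1)n}$, and define

$$\mathcal L_P=\begin{bmatrix}M(\lambda;Q)&eb&K_s^T\\be^T&c&0\\K_s&0&0\end{bmatrix}.$$

This pencil is block-symmetric and its entries have the stated degrees. It becomes block-tridiagonal if the block positions of $M(\lambda;Q)$ and $K_s$ are interleaved and the position of $c$ is placed last.

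By (6.1), $b-Dc=E$. Subtracting $D$ times block-row $s+2$ from block-row $s+1$ gives a pencil of the form in Theorem 3.1, with

$$M=\begin{bmatrix}M(\lambda;E(R+D))\\be^T\end{bmatrix},\qquad G_1=K_s,\qquad G_2^T=\begin{bmatrix}eE&K_s^T\\c&0\end{bmatrix}.$$

The matrix $[eE\ \ K_s^T]$ is nonsingular for every $\lambda$, and the leading coefficient of $G_2^T$ has full column rank. So $G_2$ is a minimal basis. It is dual to the minimal basis $N_2=[cE^{-1}\Lambda_s\ \ {-I}]$, which has degree $s+1$. Finally,

$$N_2M\Lambda_s^T=c(R+D)-b=cR+S=P.$$

Theorem 3.1 completes the proof. ∎

For a single pencil, block-symmetry is no restriction at all. The following result is proved in the Appendix.

**Theorem 6.2.** *Let $n\ge2$ and $k\ge1$. Every $kn\times kn$ pencil over $\mathbb F$ is strictly equivalent to a pencil that is block-symmetric and block-tridiagonal, with blocks of size $n\times n$.*

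For $n=1$ and $k\ge2$ this is false, because a symmetric pencil has equal left and right minimal indices.

## 7. Conclusions and future work

For $n\ge2$, the nonsingularity conditions of the even-degree families in [4] can be removed while keeping block-symmetry, at the unavoidable cost of ordinary symmetry. Among formulas of extended type, this is possible exactly when $k\ge4$. For fixed $n\ge2$, the least shift of a formula of type $(p,q)$ has order $\sqrt k$.

Three questions are not settled here. The first is whether an affine block-symmetric formula of grade 2 exists; by Theorem 5.2, it could not be of extended type. The second is whether entrywise companion forms exist for $k=4$, or for even grade in characteristic 2. The third is the exact dependence on $n$ between Theorems 4.8 and 5.4.

## Appendix A. Proof of Theorem 6.2

**Step 1: square summands.** By the Kronecker canonical form, which holds over any field [8], the pencil is strictly equivalent to a direct sum of blocks $L_\varepsilon$, equally many blocks $L_\eta^T$, and regular pencils with one elementary divisor each. We group these into square summands of two kinds.

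A *regular summand* may be taken symmetric and tridiagonal. Indeed, a monic scalar polynomial of degree $N$ has a symmetric tridiagonal strong linearization of size $N$; see [1] or [4, Section 5.2]. An infinite elementary divisor is obtained by reversing this pencil for $\lambda^N$.

A *singular summand* is $L_\varepsilon\oplus L_\eta^T$, of size $N=\varepsilon+\eta+1$. After reversing the order of the rows and of the columns of $L_\eta^T$, it is upper bidiagonal, with every superdiagonal entry equal to $\lambda$.

**Step 2: singular summands of size 2.** Call these summands *short*. They have $(\varepsilon,\eta)=(1,0)$ or $(0,1)$. One of each can be regrouped as $(1,1)$ and $(0,0)$, so we may assume that all short summands are equal.

For a link of length 2, the proof of Lemma 4.4 gives

$$H=\begin{bmatrix}X\\XZ\end{bmatrix}\begin{bmatrix}\lambda I&-I\end{bmatrix}B.$$

Thus a direct sum of $n$ equal short summands is strictly equivalent to $H$ or $H^T$, both of which are block-symmetric $2\times2$ block pencils. Splitting off such sums, we may assume that at most $n-1$ short summands remain.

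If $n$ is even, place the summands of even size first. If $n$ is odd, place the short summands at the two ends, with at most $(n-1)/2$ at each end. Now cut the pencil into $n\times n$ blocks. No cut passes through a short summand.

**Step 3: the other singular summands.** Suppose that the cuts divide a singular summand of size $N$ into $r\ge2$ parts, of sizes $m_1,\dots,m_r$. The interior parts have size $n$. We partition $\{1,\dots,N\}$ into sets $S_i$ of sizes $m_i$ with the following property:

> The sequence $1,2,\dots,N$ passes exactly once from $S_i$ to $S_{i+1}$ and exactly once from $S_{i+1}$ to $S_i$, for each $i<r$, and makes no other change of set.

If $m_1\ge2$, use nested sets. For $i=1,\dots,r-1$, let $S_i$ consist of the $m_i-1$ smallest unused indices and the largest unused index. Let $S_r$ be the remaining interval. If $m_r\ge2$, do the same with the parts in reverse order.

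The remaining case is $m_1=m_r=1$, so that $N=2+(r-2)n$. Here $r\ge3$, since short summands are not cut. Also, $n$ is odd: if $n$ were even, then $N$ would be even, and the order chosen in Step 2 would make $m_1$ even. So $n\ge3$. Take

$$S_1=\{2\},\qquad S_2=\{1\}\cup\{3,\dots,n\}\cup\{N\},$$

and choose $S_3,\dots,S_r$ nested in $\{n+1,\dots,N-1\}$. The required property holds.

Permute the rows and columns of the summand simultaneously so that $S_i$ becomes its $i$th part. Its off-diagonal entries lie in positions $(j,j+1)$ of the original numbering. Hence only consecutive parts are coupled, by one entry $\lambda$ in each direction.

**Step 4: alignment.** The whole pencil is now block-tridiagonal, and each cut passes through at most one summand. By Step 3 and the symmetry of the regular summands, the blocks $(i,i+1)$ and $(i+1,i)$ are either both zero, or have one nonzero entry each, with the same value.

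For $i=1,2,\dots$ in turn, permute the rows and, independently, the columns at block position $i+1$ so that these two entries occupy the same position within their blocks. This does not affect the pairs already aligned. The resulting pencil is block-symmetric. ∎
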